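# Optimal node-wise estimation in the directed mixed membership stochastic blockmodel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed mixed membership stochastic blockmodel (DiMMSB) of Qing and Wang has $n$ row nodes, $m$ column nodes and $K$ overlapping communities on each side. Their node-wise error bound requires a strong signal on both sides. We remove this requirement and find the best possible error. For balanced communities with sparsity $\rho$, separation $\beta$ and $K^2\le\min(n,m)$, the minimax rate of the largest $\ell_1$ error over the row nodes is, up to constant factors,

$$
\min\Big\{1,\ \frac{K}{\beta\sqrt{\rho m}}\sqrt{K+t\min(t,K)+(1+t)\log n}\Big\},\qquad t=\frac{K^2}{\rho\beta^2n}.
$$

A polynomial-time algorithm attains this rate for every ratio $m/n$. If the membership structure of the columns is ignored, as in the theory of heteroskedastic PCA, the optimal rate has $tK$ in place of $t\min(t,K)$ and can be larger by a factor of order $K^{1/4}$. The gain comes from an inequality for the third moments of an arbitrary distribution on the simplex. We also prove a bound for unbalanced communities that contains no condition number.

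**Keywords:** community detection; directed network; instrumental variables; minimax rate; mixed membership; sparsity

## 1. Introduction

Many networks record links from one set of objects to another, such as papers citing papers or customers buying products. The two sets can differ greatly in size, and a node often takes part in several communities. The statistical task is to estimate the weight that each node gives to each community.

For undirected networks, the standard model is the mixed membership stochastic blockmodel [2]. Spectral estimators with node-wise guarantees appear in [3, 4]. Ke and Wang [5] determined the optimal average error up to a logarithmic factor.

Qing and Wang [1] introduced DiMMSB and the spectral algorithm DiSP for directed networks. Their main result, Theorem 2, bounds the error at every node. For fixed $K$ and balanced communities, it gives consistency when $\rho\beta^2\min(n,m)\gg\log(n+m)$. Degree-corrected and weighted extensions are studied in [6, 7].

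When all nodes are pure, the smaller side can be clustered in much sparser networks [8–11]. A parallel theory estimates the singular subspace of a very wide matrix [12]. It handles unequal variances by diagonal deletion [13] or HeteroPCA [14], and Zhou and Chen [15] obtained row-wise bounds free of the condition number. Xu and Gu [16] used HeteroPCA to estimate mixed memberships. These subspace bounds treat the right singular vectors as arbitrary incoherent vectors. In biclustering with pure labels, clustering the columns first is known to help [17]. Mixed column nodes, however, need not form clusters, and may be too noisy to estimate individually. We show that their memberships help nevertheless, and we determine by how much.

Our contributions are as follows.

- **Algorithm.** We construct an estimator, DiIV, which uses noisy copies of the right singular vectors and their products as instrumental variables.
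- **Node-wise error bound.** Theorem 1 improves the bound of [1] under a weaker hypothesis, with no balance assumption.
- **Minimax rate.** Theorem 2, our main result, gives upper and lower bounds that match up to constants, jointly in $n,m,K,\rho$ and $\beta$.
- **Separation from low-rank theory.** Theorem 3 shows that this rate is unattainable in general without the column memberships.

Several ingredients have precedents. Node splitting and third moments were used for Dirichlet memberships in [18]. Instruments in factor analysis go back at least to [19], and instruments made from products appear in [20]. Our vertex search adapts the "robust loners" of [21].

Section 2 describes the model and Section 3 the algorithm. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendices.

***Notations.*** We write $M'$ for the transpose, $\|M\|$ for the spectral or Euclidean norm, $\|M\|_F$ for the Frobenius norm, and $\|M\|_{2\to\infty}$ for the largest row norm. The $k$-th singular value, the $k$-th eigenvalue and the condition number are $\sigma_k(M)$, $\lambda_k(M)$ and $\kappa(M)$. Submatrices are written $M(R,J)$. Positive constants $c,C$ may change from line to line. They are absolute, except that in upper bounds over the classes $\mathcal F$ and $\mathcal G$ they may depend on $\kappa_0$. A matrix with $K$ columns is *regular* if its $K$ singular values lie in $[c,C]$.

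## 2. The model

Let $K\ge2$. The membership matrices $\Pi_r\in\mathbb R^{n\times K}$ and $\Pi_c\in\mathbb R^{m\times K}$ have rows $\pi_i'$ and $\gamma_j'$, which are probability vectors. Under DiMMSB, $A\in\{0,1\}^{n\times m}$ has independent entries and

$$
\mathbb EA=\Omega=\Pi_rP\Pi_c',\qquad P\in[0,\rho]^{K\times K},\quad \rho\le1 .
$$

Put $W=A-\Omega$. The loss is

$$
\mathcal L(\hat\Pi_r,\Pi_r)=\min_{\mathcal P}\max_{i\le n}\|e_i'(\hat\Pi_r-\Pi_r\mathcal P)\|_1 ,
$$

where $\mathcal P$ ranges over permutation matrices. We state all results for rows. Applying them to $A'$ gives the results for columns.

### 2.1. Identifiability

As in [1], we assume that $P$ has rank $K$ and that each community has a pure node, meaning a node whose membership is a coordinate vector. Let $\Omega=U\Lambda V'$ be the compact SVD, and let $u_i'$ and $v_j'$ be the rows of $U$ and $V$. Comparing column spaces gives the ideal simplices of [1]:

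$$
U=\Pi_rB_r,\quad V=\Pi_cB_c,\quad (B_rB_r')^{-1}=\Pi_r'\Pi_r,\quad (B_cB_c')^{-1}=\Pi_c'\Pi_c. \tag{1}
$$

We also use a larger *one-sided model*. There $\Omega=\Pi_r\Theta$ has rank $K$, the matrix $\Theta\in[0,\rho]^{K\times m}$ is otherwise arbitrary, and each row community has a pure node. The statements about $U$ in (1) still hold. In both models, set

$$
\lambda=\sigma_K(\Omega),\qquad \ell=\|U\|_{2\to\infty}^2,\qquad \tau=\rho m/\lambda^2 .
$$

### 2.2. Sparsity scaling

Fix $\kappa_0\ge1$. Let $\mathcal F$ be the class of DiMMSB parameters with

$$
\sigma_K(P)\ge\rho\beta,\qquad \kappa(\Pi_r'\Pi_r)\le\kappa_0,\qquad \kappa(\Pi_c'\Pi_c)\le\kappa_0 .
$$

This is the balanced setting in which Corollary 1 of [1] is derived. Let $\mathcal G$ be the class of one-sided models with $\kappa(\Pi_r'\Pi_r)\le\kappa_0$ and $\lambda\ge\rho\beta\sqrt{nm}/(\kappa_0K)$.

Taking the trace, and testing against the all-ones vector $\mathbf 1$, shows that

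$$
\lambda_K(\Pi_r'\Pi_r)\le n/K\le\lambda_1(\Pi_r'\Pi_r), \tag{2}
$$

and likewise for $\Pi_c$. Hence $\mathcal F\subset\mathcal G$. With $t=K^2/(\rho\beta^2n)$, every member of $\mathcal G$ satisfies

$$
\ell\le\kappa_0K/n,\qquad \tau\le\kappa_0^2t,\qquad K\lambda_1(\Pi_r'\Pi_r)\le\kappa_0n. \tag{3}
$$

The two rates of interest are

$$
\mathcal R=\frac{K}{\beta\sqrt{\rho m}}\sqrt{K+t\min(t,K)+(1+t)\log n},\qquad
\mathcal R_{\rm lin}=\frac{K}{\beta\sqrt{\rho m}}\sqrt{(1+t)(K+\log n)} .
$$

Their common prefactor equals $\sqrt{nt/m}$.

## 3. An instrumental variable algorithm

We begin with the ideal case. Let $F\in\mathbb R^{m\times K}$ be any matrix with $V'F$ invertible, and put $H=F(V'F)^{-1}$. Then

$$
AH\Lambda^{-1}=U+WH\Lambda^{-1}.
$$

So every such *instrument* $F$ preserves the ideal simplex, and the noise depends on $F$ only through $H$. The oracle choice $F=V$ has $\|H\|_F^2=K$. An estimate of $V$ has a noise-to-signal energy ratio of about $t$, which gives $\|H\|_F^2\approx K+tK$.

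Products of two independent estimates of $v_j$ carry further information about $v_j$, provided that the third moments of the $v_j$ are not small. For general singular vectors these moments can vanish. On a simplex they cannot.

**Lemma 1 (Third moments on a simplex).** *Let $\gamma$ be a random probability vector in $\mathbb R^K$ with $\Gamma=\mathbb E\gamma\gamma'$ invertible. Then $T=\mathbb E[(\gamma\otimes\gamma)\gamma']$ has rank $K$, and*

$$
\operatorname{tr}(T'T)^{-1}\le\lambda_1(\Gamma)/\lambda_K(\Gamma)^4 .
$$

Equality holds when $\gamma$ is uniform on the vertices. The lemma will yield an instrument with $\|H\|_F^2\le C(K+t^2)$.

**Algorithm 1 (DiIV).** The input is $A$ and $K$, and also $t$ for the quadratic version.

1. **Splitting step.** Independently and uniformly, assign each row to one of $R_0,\dots,R_4$ and each column to one of $J_0,J$.

2. **PCA step.** For $s=0,\dots,4$, let $\hat U_s$ contain the top $K$ left singular vectors of $M_s=A(R_s,J_0)A(R_s^c,J_0)'$. Let $\tilde U_s$ minimize $\|X\|_{2\to\infty}$ subject to $\|X-\hat U_s\|\le1/4$. Set
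$$
G_s=\tilde U_s(\tilde U_s'M_sM_s'\tilde U_s)^{-1/4},\qquad Y_s=A(R_s,J)'G_s .
$$
Write $y_{s,j}'$, $j\in J$, for the rows of $Y_s$.

3. **Instrument step.** For row $i$, let $s_1,s_2,s_3$ be the first three indices in $\{1,2,3,4\}$ whose groups do not contain $i$. The *linear version* uses $F=Y_{s_1}$. The *quadratic version* uses $F=\Phi\Phi'Y_{s_3}$, where $\Phi$ has rows $\phi_j'$ given by
$$
\phi_j^0=\begin{pmatrix}t^{-1/2}\,y_{s_1,j}\\ a\,y_{s_1,j}\otimes y_{s_2,j}\end{pmatrix},\quad
\phi_j=\phi_j^0\,1\{\|\phi_j^0\|\le b\},\quad
a^2=\frac m{K+t^2},\quad b^2=\frac{K^2}{t\sqrt{nm\log n}} .
$$

4. **Regression step.** With the instrument $F$ of row $i$, set
$$
\hat x_i'=A(i,J)F\,\big(\tilde U_0'A(R_0,J)F\big)^{-1}.
$$

5. **Vertex hunting (VH) step.** Measure distances in the norm $\|x\|_*=\min\{\|w\|_1:x=\sum_iw_i\hat x_i\}$. Call $\hat x_i$ a *loner* if its distance to the convex hull of $\{\hat x_l:\|\hat x_l-\hat x_i\|_*\ge1/20\}$ is at least $1/40$. Take a maximal set of loners with pairwise distances above $1$ as the rows of $\tilde B$. For each $k$, let the $k$-th row of $\hat B$ be a point $\hat x_i'$ that maximizes $\hat x_i'\tilde B^{-1}e_k$.

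6. **Membership reconstruction (MR) step.** Let $\hat\Pi_r(i,:)$ be $\max(0,\hat x_i'\hat B^{-1})$, rescaled to sum to one.

If any step is undefined, the algorithm returns uniform memberships. It uses SVDs, linear programs and five semidefinite programs. The proofs need the minima in Step 2 only up to a factor of two, so the running time is polynomial.

## 4. Theoretical results for DiIV

Let $L\ge\log n$. "With high probability" means with probability at least $1-Ce^{-5L}$. Write $U_s=U(R_s,:)$ and $V_J=V(J,:)$. Lemmas 2, 3 and 5 hold in the one-sided model. Results on $\mathcal F$ and $\mathcal G$ use the following assumption.

**Assumption 1.** $\beta\le1$, $K^2\le\min(n,m)$, and $\min(n,m)$ exceeds a constant depending only on $\kappa_0$.

We first control the PCA step.

**Lemma 2.** *Suppose $\ell L\le c$ and $\eta:=\sqrt{\rho n(1+\tau)L}/\lambda\le c$. With high probability, $V_J'V_J\succeq I/4$, and for every $s$ the matrices $\tilde U_s'U_s$ and $O_s:=G_s'U_s\Lambda$ are regular, with*

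$$
\|G_s\|\le C/\lambda,\qquad \|G_s\|_{2\to\infty}\le C\sqrt\ell/\lambda .
$$

In Lemmas 3–5 we keep these hypotheses. We also condition on a split and a value of $A(:,J_0)$ for which these conclusions hold. The matrices

$$
Y_s=V_JO_s'+W(R_s,J)'G_s \tag{4}
$$

are then independent noisy copies of $V_J$, up to regular changes of basis.

Given an instrument $F$, call $w\in\mathbb R^n$ a *test vector* if it vanishes on the groups whose $Y_s$ enter $F$, and is either a coordinate vector or satisfies $\|w\|\le\sqrt\ell$. We say that $F$ has *level* $\nu$ if, for each fixed test vector, with high probability $H=F(V_J'F)^{-1}$ exists and

$$
\|w'W(:,J)H\|\le C\sqrt{\rho\nu}.
$$

**Lemma 3.** *If $\rho n(K+L)\le\lambda^2$, the linear instrument has level $(1+\tau)(K+L)$.*

**Lemma 4.** *Let the parameters lie in $\mathcal F$, let Assumption 1 hold, and take $L=\log n$. If $1\le t\le K$, $L\le K$ and $\mathcal R\le c$, the quadratic instrument has level $K+t^2+tL$.*

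The next two lemmas convert a level into a membership error.

**Lemma 5.** *Suppose the instruments have level $\nu$ and $\delta:=\sqrt{K\lambda_1(\Pi_r'\Pi_r)\rho\nu}/\lambda\le c$. With probability at least $1-Cne^{-5L}$, there is an invertible $B$ such that $\hat x_i'=(\pi_i+\xi_i)'B$ and $\|\xi_i\|_1\le C\delta$ for all $i$.*

**Lemma 6.** *If $\hat x_i'=(\pi_i+\xi_i)'B$ with $B$ invertible and $\max_i\|\xi_i\|_1\le\delta\le1/400$, then the VH and MR steps give $\mathcal L(\hat\Pi_r,\Pi_r)\le20\delta$.*

**Theorem 1 (General node-wise bound).** *In the one-sided model, and in particular under DiMMSB, suppose $L\ge\log n$ and $\ell L\le c$. With probability at least $1-e^{-3L}$, the linear version of DiIV satisfies*

$$
\mathcal L(\hat\Pi_r,\Pi_r)\le C\sqrt{K\lambda_1(\Pi_r'\Pi_r)(K+L)}\,\Big(\frac{\sqrt\rho}{\sigma_K(\Omega)}+\frac{\rho\sqrt m}{\sigma_K(\Omega)^2}\Big).
$$

**Remark 1.** Take $L=\log(n+m)$. Theorem 2 and Lemma 3 of [1] assume $\lambda\ge C\sqrt{\rho(n+m)L}$ and give a bound of order

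$$
\kappa(\Pi_r'\Pi_r)\,K^{3/2}\sqrt{\rho\lambda_1(\Pi_r'\Pi_r)}\;
\frac{\kappa(\Omega)\sqrt{\mu\max(n,m)/\min(n,m)}+\sqrt L}{\sigma_K(P)\sigma_K(\Pi_r)\sigma_K(\Pi_c)} .
$$

Here $\mu\ge1$ is the incoherence, and the denominator is at most $\lambda$. We have $\ell\le\rho\tau$ by (6) below, so their hypothesis with $C$ large implies ours and gives $\tau\le1$. Theorem 1 thus removes both condition numbers, the incoherence and the aspect ratio from the bound. It saves a further factor of order $\sqrt{K\min(K,L)}$, and it also covers $\tau\gg1$.

We now state the main result. Here DiIV uses the quadratic version if $1\le t\le K$ and $K\ge\log n$, and the linear version otherwise.

**Theorem 2 (Minimax rate under DiMMSB).** *Let Assumption 1 hold.*

*(a) For every parameter in $\mathcal F$, DiIV satisfies $\mathcal L(\hat\Pi_r,\Pi_r)\le C\min(1,\mathcal R)$ with probability at least $1-n^{-3}$.*

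*(b) If $\rho,\beta\le1/2$ and $\kappa_0$ exceeds an absolute constant, then*

$$
\inf_{\hat\Pi_r}\sup_{\mathcal F}\ \mathbb P\big(\mathcal L(\hat\Pi_r,\Pi_r)\ge c\min(1,\mathcal R)\big)\ge1/2,
$$

*where the infimum is over all estimators.*

**Theorem 3 (Minimax rate without column memberships).** *Both parts of Theorem 2 hold with $\mathcal G$ and $\mathcal R_{\rm lin}$ in place of $\mathcal F$ and $\mathcal R$, using the linear version in part (a).*

**Remark 2.** Any guarantee valid throughout $\mathcal G$ is therefore at least $c\min(1,\mathcal R_{\rm lin})$. The hard instances in the proof have bounded incoherence, so the same barrier applies to membership bounds deduced from general subspace theorems such as [12–15]. Theorem 2 passes this barrier whenever $1\ll t\ll K$ and $K\gg\log n$.

For example, take $K=\lfloor\sqrt n\rfloor$, $\rho=n^{-1/4}$ and $\beta=1/2$. Then $\mathcal R^2\asymp n^{7/4}/m$ and $\mathcal R_{\rm lin}^2\asymp n^2/m$. For $n^{7/4}\ll m\le n^2$, DiIV is uniformly consistent over $\mathcal F$, while no estimator is uniformly consistent over $\mathcal G$.

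Fixing $K$ in Theorem 2 gives the following.

**Corollary 1.** *Under the conditions of Theorem 2(b) with $K$ fixed, the minimax rate is*

$$
\min\Big\{1,\ \sqrt{\frac{\log n}{\rho\beta^2m}}+\frac{\sqrt{\log n}}{\rho\beta^2\sqrt{nm}}\Big\}.
$$

*Uniform consistency is possible if and only if $\rho\beta^2\gg\max\{\log n/m,\ \sqrt{\log n/(nm)}\}$.*

For $m=n^2$, the requirement of [1] is $\rho\beta^2\gg n^{-1}\log n$, whereas the threshold is $n^{-3/2}\sqrt{\log n}$. This is the order at which [9] obtains exact recovery of two pure communities.

## 5. Discussions

We have determined the node-wise minimax rate of DiMMSB for balanced communities and every aspect ratio. The column memberships reduce the error of the row estimates even when the columns themselves cannot be estimated uniformly well.

Some questions remain open. The quadratic version takes $t$ as an input, so it uses the value of $\rho\beta^2$; the linear version needs only $K$. Optimality is proved for bounded $\kappa_0$ and $K^2\le\min(n,m)$, and we do not claim that Theorem 1 is sharp for every unbalanced configuration. The sample splitting was chosen to simplify the proofs, and we have not studied numerical performance.

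## Appendix A. Third moments

### A.1. Proof of Lemma 1

The matrix $T$ stacks the positive semidefinite blocks $T_k=\mathbb E[\gamma(k)\gamma\gamma']$, so $N:=T'T=\sum_kT_k^2$. Since $\sum_kT_k=\Gamma$ is invertible, so is $N$.

Let $\mu=\mathbb E\gamma$. Its entries are positive, and $\|\mu\|^2\le\lambda_1(\Gamma)$ because $\mu\mu'\preceq\Gamma$. As $\gamma(k)\ge0$, Cauchy–Schwarz gives $(x'\Gamma e_k)^2\le\mu_k\,x'T_kx$ for all $x$. That is,

$$
T_k\succeq\Gamma e_ke_k'\Gamma/\mu_k .
$$

Put $B=N^{-1}$. The Frobenius norm dominates the spectral radius, so

$$
\|T_kB\|_F\ge\lambda_1(B^{1/2}T_kB^{1/2})\ge e_k'\Gamma B\Gamma e_k/\mu_k .
$$

A second use of Cauchy–Schwarz yields

$$
\operatorname{tr}B=\operatorname{tr}(BNB)=\sum_k\|T_kB\|_F^2
\ge\frac{(\operatorname{tr}\Gamma B\Gamma)^2}{\|\mu\|^2}
\ge\frac{\lambda_K(\Gamma)^4}{\lambda_1(\Gamma)}(\operatorname{tr}B)^2 .
$$

Dividing by $\operatorname{tr}B$ proves the lemma. ∎

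## Appendix B. Basic properties of $\Omega$ and $W$

We use the following published inequalities for independent summands $X_k$ and $x\ge1$.

**(T1)** [22, Theorem 1.1]. Let $0\preceq X_k\preceq BI_d$, and let $\mu_-,\mu_+$ be the extreme eigenvalues of $\sum\mathbb EX_k$. Then $\sum X_k\succeq(\mu_-/2)I$ except with probability $de^{-\mu_-/(8B)}$. Also $\|\sum X_k\|\le C(\mu_++Bx)$ except with probability $de^{-x}$.

**(T2)** [22, Theorems 1.6 and 6.2]. Let the $X_k$ be centered $d_1\times d_2$ matrices with $\|X_k\|\le B$, $\|\sum\mathbb EX_kX_k'\|\le v$ and $\|\sum\mathbb EX_k'X_k\|\le v$. Then $\|\sum X_k\|\le C(\sqrt{vx}+Bx)$ except with probability $(d_1+d_2)e^{-x}$. The same bound holds for the top eigenvalue, with $v=\sum v_k$, if instead the $X_k$ are centered and symmetric with $\mathbb EX_k^p\preceq p!\,v_kB^{p-2}I$ for all integers $p\ge2$.

**(T3)** [23, Theorem 2.10]. If centered scalars satisfy $\sum\mathbb E|X_k|^p\le p!\,vB^{p-2}$ for all integers $p\ge2$, then $|\sum X_k|\le C(\sqrt{vx}+Bx)$ except with probability $2e^{-x}$.

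**(T4)** (Bousquet's inequality [23, Theorem 12.5]). If centered vectors satisfy $\|X_k\|\le B$ and their sum has covariance $\Sigma$, then $\|\sum X_k\|\le C(\sqrt{\operatorname{tr}\Sigma}+\sqrt{\|\Sigma\|x}+Bx)$ except with probability $e^{-x}$.

For $X=\sum_iw_iW(i,j)$ and integers $p\ge2$, we also have

$$
\mathbb E|X|^p\le4p!\,\rho\|w\|^2(\sqrt\rho\|w\|+\|w\|_\infty)^{p-2},\qquad
\mathbb E|X|^p\le(Cp)^{p/2}\rho\|w\|^p. \tag{5}
$$

For the first bound, let $v=\rho\|w\|^2$ and $g=\sqrt v+\|w\|_\infty$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{\pm X/g}\le e^{v/g^2}\le1+2v/g^2$. Now use $|y|^p/p!\le2(\cosh y-1)$. For the second bound, symmetrization and Khintchine's inequality give $\mathbb E|X|^p\le(Cp)^{p/2}\mathbb E(\sum_iw_i^2W(i,j)^2)^{p/2}$. The inner sum is at most $\|w\|^2$ and has mean at most $\rho\|w\|^2$.

The identities $U=\Omega V\Lambda^{-1}$ and $V=\Omega'U\Lambda^{-1}$, together with $\|\Omega\|_F^2\le\rho^2nm$, give

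$$
K/n\le\ell\le\min(1,\rho\tau),\qquad \|V\|_{2\to\infty}^2\le\rho^2n/\lambda^2,\qquad K\lambda^2\le\rho^2nm. \tag{6}
$$

With $\eta$ as in Lemma 2, it follows that

$$
\rho nL\le\eta^2\lambda^2,\quad \rho\sqrt{nmL}\le\eta\lambda^2,\quad KL\le\eta^2\lambda^2,\quad L\|V\|_{2\to\infty}^2\le\eta^2. \tag{7}
$$

For a fixed column set $S$ and $\eta\le1$, apply (T2) to the summands $W(i,j)e_iv_j'$. With high probability,

$$
\|W(:,S)V(S,:)\|\le C\big(\sqrt{\rho nL}+L\|V\|_{2\to\infty}\big)\le C\eta\lambda. \tag{8}
$$

The next bound is an analogue of the hollowed Gram bounds in [9].

**Lemma 7.** *Let $W_1,W_2$ be submatrices of $W$ on fixed disjoint row sets and a fixed common column set. With high probability, $\|W_1W_2'\|\le C(\rho\sqrt{nmL}+\rho nL+L)$.*

*Proof.* Let $S_1,S_2$ be the corresponding submatrices of $A$, with their entries multiplied by independent random signs. Symmetrizing each factor in turn gives $\mathbb E\|W_1W_2'\|^q\le4^q\,\mathbb E\|S_1S_2'\|^q$ for $q\ge1$.

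Let $y,z$ be the $j$-th columns of $S_1,S_2$, and let $X_j$ be the symmetric dilation of $yz'$. Its odd moments vanish. For even $p$,

$$
X_j^p=\operatorname{diag}\big(\|z\|^p\|y\|^{p-2}yy',\ \|y\|^p\|z\|^{p-2}zz'\big).
$$

Let $D\sim\mathrm{Bin}(n,\rho)$ and $\mu_p=\mathbb E(1+D)^{(p-2)/2}$. Because of the signs, $\mathbb E\|y\|^{p-2}yy'$ is diagonal, with entries at most $\rho\mu_p$. Taking the trace gives $\mathbb E\|y\|^p\le n\rho\mu_p$. The same holds for $z$, so $\mathbb EX_j^p\preceq n\rho^2\mu_p^2I$. With $B=2(1+\rho n)$,

$$
\mu_p^2\le(p-2)!\,B^{p-2}\,\mathbb Ee^{(1+D)/B}\le e\,(p-2)!\,B^{p-2}.
$$

By (T2), $\|S_1S_2'\|\le C(\rho\sqrt{nm(L+x)}+B(L+x))$ except with probability $e^{-x}$. Integrate this tail to bound the moment of order $q=5L$, and apply Markov's inequality to $\|W_1W_2'\|^q$. ∎

## Appendix C. Proof of the upper bounds

### C.1. Proof of Lemma 2

Put $V_0=V(J_0,:)$, $W_0=W(:,J_0)$ and $N=V_0'V_0$. By (T1), $\ell L\le c$ and (7), with high probability $U_s'U_s\succeq I/10$ for all $s$, $N\succeq I/4$ and $V_J'V_J\succeq I/4$. Fix such a split.

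As in [12], we separate the noise along the right singular space. Define

$$
Q=U+W_0V_0N^{-1}\Lambda^{-1},\qquad W_\perp=W_0(I-V_0N^{-1}V_0').
$$

Then $A(:,J_0)=Q\Lambda V_0'+W_\perp$, and $\|Q-U\|\le C\eta$ by (8). Thus $Q_s=Q(R_s,:)$ and $\bar Q_s=Q(R_s^c,:)$ are regular. Since $W_\perp V_0=0$,

$$
M_s=Q_s\Sigma\bar Q_s'+Z,\qquad \Sigma=\Lambda N\Lambda,\qquad Z=W_\perp(R_s,:)W_\perp(R_s^c,:)' .
$$

Lemma 7, (7) and (8) give $\|Z\|\le C\eta\lambda^2$. In particular, $\sigma_K(M_s)\ge c\lambda^2$.

*The matrix $\tilde U_s$.* By the SVD, $\hat U_s=M_sX$ for some $X$ with $\|X\|\le C/\lambda^2$. Put $B=\Sigma\bar Q_s'X$. Then $\|\hat U_s-Q_sB\|\le C\eta$, which implies $\|B\|\le C$ and $\|\hat U_s-U_sB\|\le C\eta$. Hence $U_sB$ is feasible in Step 2, and so

$$
\|\tilde U_s\|_{2\to\infty}\le C\sqrt\ell,\qquad \|\tilde U_s\|\le5/4 .
$$

Also $\|\tilde U_s'U_sB-I\|\le1/4+C\eta\le1/2$. Therefore $\tilde U_s'U_s$ and $S:=\tilde U_s'Q_s$ are regular.

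*The matrix $G_s$.* Write $\tilde U_s'M_s=S\Sigma\tilde Q'$, where $\tilde Q'=\bar Q_s'+\Sigma^{-1}S^{-1}\tilde U_s'Z$. The last term has norm at most $C\eta$, so $\tilde Q$ is regular. Let $D=(\tilde U_s'M_sM_s'\tilde U_s)^{1/2}$. The matrix $D^{-1}S\Sigma\tilde Q'$ has orthonormal rows, so $D^{-1}S\Sigma$ is regular. Thus $\|D^{-1}\|\le C/\lambda^2$, which gives both bounds on $G_s=\tilde U_sD^{-1/2}$.

*The matrix $O_s$.* The positive definite matrix $D^{-1/2}S\Sigma S'D^{-1/2}$ is similar to the regular matrix $(D^{-1}S\Sigma)S'$. Its eigenvalues therefore lie in $[c,C]$. Since $\Lambda^2/4\preceq\Sigma\preceq\Lambda^2$, the matrix $D^{-1/2}S\Lambda$ is regular. Finally,

$$
O_s=D^{-1/2}S\Lambda-G_s'W_0(R_s,:)V_0N^{-1},
$$

and the last term has norm at most $C\eta$ by (8). ∎

### C.2. Proof of Lemma 3

Let $F=Y_s$. By (4) and (8), $V_J'F$ is within $C\eta$ of $V_J'V_JO_s'$ with high probability, and so is regular. It remains to bound $\|w'W(:,J)F\|$.

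For a unit vector $x\in\mathbb R^K$, we have $w'W(:,J)Fx=\sum_{j\in J}\omega_j(\alpha_j+\zeta_j)$, where

$$
\omega_j=w'W(:,j),\qquad \alpha_j=v_j'O_s'x,\qquad \zeta_j=W(R_s,j)'G_sx .
$$

All the variables $\omega_j,\zeta_j$ are independent and centered. Put $h=(\rho\sqrt n+\sqrt\rho+\sqrt\ell)/\lambda$. By (6), $\sum_j|\alpha_j|^p\le C^ph^{p-2}$.

If $w$ is a coordinate vector, then $\mathbb E|\omega_j|^p\le\rho$, and the first bound in (5) gives $\sum_j\mathbb E|\zeta_j|^p\le C^pp!\,\tau h^{p-2}$. If $\|w\|\le\sqrt\ell$, the second bound in (5) gives

$$
\mathbb E|\omega_j|^p\le(Cp)^{p/2}\rho\,\ell^{p/2},\qquad \sum_j\mathbb E|\zeta_j|^p\le(Cp)^{p/2}\tau\lambda^{2-p}.
$$

Using $\ell\le1$ and $p^p\le e^pp!$, we obtain in both cases

$$
\sum_j\mathbb E|\omega_j(\alpha_j+\zeta_j)|^p\le C^pp!\,\rho(1+\tau)h^{p-2}.
$$

Apply (T3) on a $1/2$-net of the unit sphere with at most $5^K$ points. With high probability,

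$$
\|w'W(:,J)F\|\le C\sqrt{\rho(1+\tau)(K+L)}+Ch(K+L).
$$

We have $\rho n(K+L)\le\lambda^2$ by hypothesis, $K+L\le\lambda^2$ by (7), and $\ell\le\rho\tau$ by (6). Hence $h^2(K+L)\le C\rho(1+\tau)$, and the second term is absorbed by the first. ∎

### C.3. Proof of Lemma 4

Relabel the groups so that $(s_1,s_2,s_3)=(1,2,3)$. Put $\theta=t\sqrt{nL/m}$, which is at most $\mathcal R\le c$. Since $K^2\le n$ and $K^2/(nt)=\rho\beta^2\le\rho$,

$$
b^2=\frac{K^2}{m\theta},\qquad b^2L=\frac{\theta K^2}{nt^2}\le\theta\min(t^{-2},\rho). \tag{9}
$$

Also $\rho n\ge K^2/t\ge K$. Together with (1), (3) and Lemma 2, this gives

$$
\|v_j\|^2\le CK/m,\qquad \rho\|G_s\|^2\le Ct/m,\qquad \|G_s\|_{2\to\infty}^2\le Ct/m. \tag{10}
$$

*Step 1: $\Phi$ is bounded.* By (4) and (10),

$$
\mathbb Ey_{s,j}y_{s,j}'\preceq O_s\big(v_jv_j'+C(t/m)I\big)O_s' .
$$

The first diagonal block of $\sum_j\mathbb E\phi_j^0\phi_j^{0\prime}$ therefore has norm at most $C(1+t)/t\le C$. For the second block, use the independence of $Y_1,Y_2$ and the inequality $v_jv_j'\otimes v_jv_j'\preceq\|v_j\|^2I\otimes v_jv_j'$. Its norm is at most $Ca^2(K+t+t^2)/m\le C$. Hence

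$$
\sum_j\mathbb E\phi_j\phi_j'\preceq\sum_j\mathbb E\phi_j^0\phi_j^{0\prime}\preceq CI. \tag{11}
$$

The dimension is $K+K^2\le2n$, so (T1) and (9) give $\|\Phi\|\le C$ with high probability.

*Step 2: the population signal.* Define $\Psi_*=\sum_j(\mathbb E\phi_j^0)v_j'$ and $T_V=\sum_{j\in J}(v_j\otimes v_j)v_j'$. The two blocks of $\Psi_*$ are $t^{-1/2}O_1V_J'V_J$ and $a(O_1\otimes O_2)T_V$. Thus

$$
\Psi_*'\Psi_*\succeq c\,(t^{-1}I+a^2T_V'T_V).
$$

Apply Lemma 1 to $\gamma_j$ with $j$ uniform on $J$. By (1), the singular values of $B_c$ are of order $\sqrt{K/m}$. Since $V_J$ is regular, the eigenvalues of $\Gamma$ are of order $m/(K|J|)$. Moreover $T_V=|J|(B_c'\otimes B_c')TB_c$. Hence

$$
\operatorname{tr}(T_V'T_V)^{-1}\le|J|^{-2}\sigma_K(B_c)^{-6}\operatorname{tr}(T'T)^{-1}\le C|J|\le Cm .
$$

By the choice of $a$,

$$
\|(\Psi_*'\Psi_*)^{-1}\|\le Ct,\qquad \operatorname{tr}(\Psi_*'\Psi_*)^{-1}\le C(K+t^2). \tag{12}
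$$

*Step 3: the empirical signal.* Let $\Psi=\Phi'V_J$. By (10) and (T4) with $x=\sqrt K$, we have $\|y_{s,j}\|^2\le CKt/m$ except with probability $e^{-\sqrt K}$. When this holds for $s=1,2$, we get $\|\phi_j^0\|^2\le CK^2/m\le b^2$. So each column is truncated with probability at most $2e^{-\sqrt K}$. Cauchy–Schwarz and (11) give

$$
\|\mathbb E\Psi-\Psi_*\|^2\le\sum_j\|\mathbb E(\phi_j-\phi_j^0)\|^2\le2e^{-\sqrt K}\sum_j\mathbb E\|\phi_j^0\|^2\le CK^2e^{-\sqrt K}.
$$

Since $t\le K$ and $K\ge\log n$, Assumption 1 makes this as small a multiple of $1/t$ as we wish.

Next apply (T2) to the summands $(\phi_j-\mathbb E\phi_j)v_j'$. By (9)–(11), their norms and their variance parameter are at most $Cb^2$. With high probability,

$$
\|\Psi-\mathbb E\Psi\|\le C(b\sqrt L+b^2L)\le C\sqrt\theta/t .
$$

Thus $\|\Psi-\Psi_*\|\le\sigma_K(\Psi_*)/2$, which implies $\Psi'\Psi\succeq\Psi_*'\Psi_*/4$. So (12) holds for $\Psi$ as well.

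*Step 4: the third copy.* By (4), $\Phi'Y_3=(\Psi+\Delta)O_3'$, where

$$
\Delta O_3'=\sum_{i\in R_3,\,j\in J}W(i,j)\,\phi_j\,G_3(i,:).
$$

Conditionally on $\Phi$, the summands are independent and centered, with norms at most $Cb\sqrt{t/m}$. Their variance parameter is at most

$$
\rho\max\big(\|\Phi\|_F^2\|G_3\|^2,\ \|\Phi\|^2\|G_3\|_F^2\big)\le C(t/m)\max(mb^2,K)\le Ctb^2 .
$$

By (T2), $L\le m$ and (9), with high probability

$$
\|\Delta\|\le Cb\sqrt{tL}\le C\sqrt{\theta/t}\le\sigma_K(\Psi)/2 .
$$

*Step 5: conclusion.* Put $S=(\Psi'\Psi)^{1/2}$, $Q=\Psi S^{-1}$ and $\Delta_1=\Delta S^{-1}$. Then $Q'Q=I$ and $\|\Delta_1\|\le1/2$. The matrix $V_J'F=S(I+Q'\Delta_1)SO_3'$ is invertible, and

$$
H=\Phi\,(Q+\Delta_1)(I+Q'\Delta_1)^{-1}\,S^{-1}.
$$

The product of the two middle factors has norm at most $3$. Therefore

$$
\|H\|_F^2\le C(K+t^2),\qquad \|H\|^2\le Ct,\qquad \|H\|_{2\to\infty}^2\le Cb^2t .
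$$

A test vector has $\|w\|\le1$, and $w'W(:,J)$ is independent of $H$. Applying (T4) to the summands $w_iW(i,j)H(j,:)$ gives, with high probability,

$$
\|w'W(:,J)H\|\le C\big(\sqrt{\rho(K+t^2)}+\sqrt{\rho tL}+b\sqrt t\,L\big).
$$

By (9), $b\sqrt t\,L\le\sqrt{\rho tL}$. ∎

### C.4. Proof of Lemma 5

Put $B_0=\tilde U_0'U_0$, which is regular, and $x_i'=u_i'B_0^{-1}$. These targets do not depend on the instrument. Replacing $F$ by $H$ does not change $\hat x_i$. Since $V_J'H=I$,

$$
D:=\tilde U_0'A(R_0,J)H=B_0\Lambda+\tilde U_0'W(R_0,J)H .
$$

Each column of $\tilde U_0$, extended by zeros and multiplied by $\frac45\sqrt\ell$, is a test vector. By (6) and (2),

$$
\|\tilde U_0'W(R_0,J)H\|\le C\sqrt{K\rho\nu/\ell}\le C\sqrt{n\rho\nu}\le C\delta\lambda .
$$

Hence $\|D^{-1}\|\le C/\lambda$. The signal cancels in the identity

$$
(\hat x_i-x_i)'D=W(i,J)H-(\tilde U_0x_i)'W(R_0,J)H .
$$

The vector $e_i$ is a test vector for the instrument of row $i$, and $\|\tilde U_0x_i\|\le C\sqrt\ell$. So both terms on the right have norm at most $C\sqrt{\rho\nu}$. A union bound gives $\|\hat x_i-x_i\|\le C\sqrt{\rho\nu}/\lambda$ for all $i$.

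Take $B=B_rB_0^{-1}$, so that $x_i'=\pi_i'B$. By (1), $\|B^{-1}\|\le C\sqrt{\lambda_1(\Pi_r'\Pi_r)}$. The claim follows from $\|\xi_i\|_1\le\sqrt K\|\xi_i\|$. ∎

### C.5. Proof of Lemma 6

Both steps are invariant under invertible linear maps, so assume $B=I$. Let $|M|$ denote the largest $\ell_1$ norm of a row of $M$. This norm is submultiplicative. Every $\hat x_i$ has $\ell_1$ norm at most $1+\delta$, and one pure node from each community gives a matrix $I+\Xi$ with $|\Xi|\le\delta$. Hence

$$
\|x\|_1/(1+\delta)\le\|x\|_*\le\|x\|_1/(1-\delta).
$$

*Pure nodes are loners.* Let $\pi_i=e_k$. Every $l$ with $\|\hat x_l-\hat x_i\|_*\ge1/20$ has $\|\pi_l-e_k\|_1\ge1/20-3\delta$. On the simplex, $\|\pi-e_k\|_1=2(1-\pi(k))$ is affine, so this bound passes to convex combinations. The distance from $\hat x_i$ to the hull is thus at least $(1/20-5\delta)/(1+\delta)>1/40$.

*Loners are nearly pure.* Suppose $\|\pi_i-e_k\|_1\ge1/10$ for all $k$. Then all pure nodes are among the points defining the hull for $i$. The distance from $\hat x_i$ to that hull is at most $2\delta/(1-\delta)<1/40$, so $\hat x_i$ is not a loner.

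Loners near the same vertex are at distance below $1$, and loners near different vertices are at distance above $1$. So $\tilde B$ has exactly $K$ rows. After relabeling, $|\tilde B-I|\le1/8$, and therefore $|\tilde B^{-1}-I|\le1/7$.

Let $f_k(x)=x'\tilde B^{-1}e_k$. Then $f_k(e_k)-f_k(e_l)\ge5/7$ for $l\ne k$, and $|f_k(\xi_i)|\le8\delta/7$. Comparing the maximizer $i$ of $f_k$ with a pure node gives $\frac57(1-\pi_i(k))\le\frac{16}7\delta$. Hence $|\hat B-I|\le7.4\delta$, and for every $i$,

$$
\|\hat x_i'\hat B^{-1}-\pi_i'\|_1\le\delta+(1+\delta)\frac{7.4\delta}{1-7.4\delta}\le10\delta .
$$

Taking positive parts does not increase this error, and rescaling at most doubles it. ∎

### C.6. Proof of Theorem 1

Define $\delta$ as in Lemma 5 with $\nu=(1+\tau)(K+L)$. We must show $\mathcal L\le C\delta$. Since $\mathcal L\le2$ always, we may assume $\delta\le c$. By (2), $\eta\le\delta$ and $\rho n(K+L)\le\delta^2\lambda^2$. Lemmas 2, 3, 5 and 6 give the bound except with probability $Cne^{-5L}$. This is at most $e^{-3L}$, because $KL/n\le\ell L\le c$ forces $n$ to be large. ∎

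### C.7. Proof of part (a) of Theorems 2 and 3

Take $L=\log n$. On $\mathcal G$, (3) and Assumption 1 give $\ell L\le\kappa_0L/\sqrt n\le c$. Theorem 1 and (3) then give $\mathcal L\le C\mathcal R_{\rm lin}$, which proves part (a) of Theorem 3.

If $t<1$, $t>K$ or $K<L$, then $\mathcal R_{\rm lin}\le\sqrt2\,\mathcal R$, and Theorem 2(a) follows. In the remaining case we may assume $\mathcal R\le c$. With $\nu=K+t^2+tL$, (3) gives $\eta\le C\mathcal R$ and $\delta\le C\mathcal R$. Lemmas 2, 4, 5 and 6 complete the proof. ∎

## Appendix D. Proof of the lower bounds

We perturb one row in $d$ directions. Apart from at most $K$ pure columns, these directions are visible only through columns whose memberships are random and hard to guess.

### D.1. A common construction

Fix an integer $1\le d\le K/2$ and put $s=\lfloor K/(2d)\rfloor$, so that $K/2\le2sd\le K$. Choose disjoint sets $S_{h,z}\subset\{1,\dots,K\}$ of size $s$, for $h\le d$ and $z=\pm1$. Let $g_{h,z}$ be the uniform probability vector on $S_{h,z}$. Put $q_h=(g_{h,1}-g_{h,-1})/2$, and let $\mathcal Q$ be the projector onto the span of the $q_h$. Take $P=\rho(\beta I+(1-\beta)\mathbf 1\mathbf 1')$. Then $\sigma_K(P)=\rho\beta$ and

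$$
\Omega(i,j)=\rho(1-\beta)+\rho\beta\,\pi_i'\gamma_j .
$$

*Rows.* Each community has $n_1=\lfloor n/(2K)\rfloor$ pure rows. Under the null hypothesis, all other rows equal $\mathbf 1/K$. By the Varshamov–Gilbert bound, there is a set $\mathcal W\subset\{\pm1\}^d$ of size at least $e^{d/8}$ with pairwise Hamming distances at least $d/4$. For a mixed row $i$ and $\omega\in\mathcal W$, hypothesis $(i,\omega)$ changes only row $i$, to

$$
\pi_i=\frac{\mathbf 1}K+\frac\epsilon d\sum_h\omega_hq_h,\qquad 0<\epsilon\le\frac12 .
$$

This is a probability vector. There are at least $(n/2)e^{d/8}$ hypotheses. Any two are at $\mathcal L$-distance at least $\epsilon/2$, since the pure rows fix the labeling. Under each of them, $n_1I\preceq\Pi_r'\Pi_r\preceq(n_1+n/K+1)I$.

*Columns.* We use four types.

1. Each community in $\bigcup S_{h,z}$ has one pure column.
2. Each other community has $\lfloor m/(4K)\rfloor$ pure columns.
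3. For every $h$, $k\in S_{h,1}$ and $l\in S_{h,-1}$, there are $\lfloor m/(4s^2d)\rfloor$ columns equal to $(e_k+e_l)/2$. This number is positive because $4s^2d\le K^2\le m$.
4. The remaining columns, at least $m/4$ in number, are i.i.d. from a prior chosen below. The prior satisfies
$$
\mathbf 1'\gamma=1,\qquad \gamma\in[-\tfrac14,1]^K,\qquad \|\gamma\|\le1,\qquad c\mathcal Q/K\preceq\mathbb E\gamma\gamma'\preceq CI/K. \tag{13}
$$

On $S_{h,1}\cup S_{h,-1}$, one copy of the type 3 columns has Gram matrix

$$
\frac14\begin{pmatrix}sI&\mathbf 1\mathbf 1'\\ \mathbf 1\mathbf 1'&sI\end{pmatrix}.
$$

Its kernel is spanned by $q_h$, and its other eigenvalues lie in $[s/4,s/2]$. So types 2 and 3 together contribute a Gram matrix between $c(m/K)(I-\mathcal Q)$ and $C(m/K)I$. By (13), (T1) and $m/K\ge\sqrt m$, all eigenvalues of $\Pi_c'\Pi_c$ lie in $[cm/K,Cm/K]$ with prior probability at least $3/4$. Call this event $\mathcal E$.

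*Information.* All means lie in $[3\rho/8,\rho]$. In this range,

$$
\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p_0))\le6(p-p_0)^2/\rho .
$$

After averaging over the prior, the columns of $A$ remain independent. We bound the divergence of hypothesis $(i,\omega)$ from the null column by column. Types 2 and 3 contribute nothing, since they are orthogonal to every $q_h$. Type 1 contributes at most $6\rho\beta^2\epsilon^2\le1$ in total.

For a type 4 column, put $\psi=2s\sum_h\omega_hq_h'\gamma$. Let $\hat\psi$ be its posterior mean given the entries of that column in the pure rows. Rows equal to $\mathbf 1/K$ carry no information about $\gamma$. The entries outside row $i$ have the same law under both hypotheses. Given these entries, the success probability in row $i$ is shifted by $\rho\beta\epsilon\hat\psi/(2sd)$. By the chain rule, the total divergence is at most

$$
1+24\,\rho\beta^2m\,\epsilon^2K^{-2}\,\mathbb E\hat\psi^2 .
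$$

Suppose $\mathbb E\hat\psi^2\le\iota$ for all $\omega$, and choose

$$
\epsilon=c\min\Big\{1,\ \frac K{\beta\sqrt{\rho m}}\sqrt{\frac{d+\log n}{\iota}}\Big\}. \tag{14}
$$

For $c$ small and $n$ large, Fano's inequality shows that every estimator has loss at least $\epsilon/4$ with probability at least $3/4$, averaged over the hypotheses and the prior. Removing $\mathcal E^c$ costs at most $1/4$. So for some parameter satisfying $\mathcal E$, the loss is at least $\epsilon/4$ with probability at least $1/2$.

### D.2. Proof of Theorem 2(b)

Let $\gamma$ be uniform on the $2d$ vectors $g_{h,z}$. Then $2sd\,\mathbb E\gamma\gamma'$ is the projector onto their span, so (13) holds. On $\mathcal E$, the parameters belong to $\mathcal F$ once $\kappa_0$ exceeds an absolute constant.

When $\gamma=g_{h,z}$ we have $\psi=\omega_hz$, so $\iota=1$ is always allowed. Taking $d=\lfloor K/2\rfloor$ in (14) gives the lower bound with $K+\log n$ under the square root. This suffices when $t\le1$.

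Now let $t>1$ and take $d=\lfloor\min(t,K/2)\rfloor$. Let $\mathbb P_\circ$ be the law under which the pure-row entries of a column are i.i.d. $\mathrm{Ber}(\rho(1-\beta))$. Let $X_{h,z}$ be the likelihood ratio of their law given $\gamma=g_{h,z}$ with respect to $\mathbb P_\circ$. It depends only on the $sn_1$ pure rows with communities in $S_{h,z}$. Under $\mathbb P_\circ$, the $X_{h,z}$ are therefore i.i.d. with mean one and variance

$$
\chi\le\exp(4\rho\beta^2n_1/s)-1\le e^{8d/t}-1\le e^8d/t .
$$

Put $X=\sum_{h,z}X_{h,z}$. Bayes' formula gives

$$
\mathbb E\hat\psi^2=\frac1{2d}\,\mathbb E_\circ\frac{\big(\sum_h\omega_h(X_{h,1}-X_{h,-1})\big)^2}{X}
=\frac12\,\mathbb E_\circ\frac{(X_{1,1}-X_{1,-1})^2}{X}.
$$

The cross terms vanish on exchanging $X_{h,1}$ and $X_{h,-1}$.

If $d=1$, the right side is at most $\mathbb E_\circ(\sqrt{X_{1,1}}-\sqrt{X_{1,-1}})^2\le2\chi$.

If $d\ge2$, let $X_*=X-X_{1,1}-X_{1,-1}$, which is independent of the first pair. By Chebyshev's inequality, $\mathbb P_\circ(X_*<d-1)\le2\chi/(d-1)$. On this event, bound the last fraction by $X_{1,1}+X_{1,-1}$. Off this event, bound its denominator below by $d-1$. This gives $\mathbb E\hat\psi^2\le3\chi/(d-1)$.

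In both cases $\mathbb E\hat\psi^2\le6\chi/d\le C/t$. So (14) gives the lower bound with $t(\min(t,K)+\log n)$ under the square root. The larger of the two lower bounds is at least $c\min(1,\mathcal R)$. ∎

### D.3. Proof of part (b) of Theorem 3

Since $\mathcal F\subset\mathcal G$, the case $t\le1$ is already proved. For $t>1$, take $d=\lfloor K/2\rfloor$, so that $s=1$. Let

$$
\gamma=\frac{\mathbf 1}K+\frac1{2\sqrt d}\sum_hz_hq_h,
$$

where the $z_h$ are independent uniform signs. This vector may have negative entries. We have $\mathbb E\gamma\gamma'=\mathbf 1\mathbf 1'/K^2+\mathcal Q/(8d)$, and (13) holds. The matrix $\Theta=P\Pi_c'$ has entries in $[0,\rho]$. On $\mathcal E$ we have $\lambda\ge c\rho\beta\sqrt{nm}/K$, so the parameters belong to $\mathcal G$. They also satisfy $\|V\|_{2\to\infty}^2\le CK/m$.

Here $\psi=(2\sqrt d)^{-1}\sum_h\omega_hz_h$. Different signs affect disjoint sets of pure rows, so their posterior means $\hat z_h$ are independent and centered. Let $p_\pm$ be the law of the $2n_1$ entries affected by $z_h$, given $z_h=\pm1$. Corresponding means differ by $\rho\beta/(2\sqrt d)$. Hence

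$$
\mathbb E\hat z_h^2=\frac12\sum\frac{(p_+-p_-)^2}{p_++p_-}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(p_+\|p_-)\le\frac{3n_1\rho\beta^2}{d}\le\frac Ct .
$$

Thus $\mathbb E\hat\psi^2\le C/t$. Now (14) gives the lower bound with $t(K+\log n)$ under the square root, which is at least $c\min(1,\mathcal R_{\rm lin})$. ∎
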